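# Voting over Very-Low-Dimensional Maps Cannot Beat Johnson–Lindenstrauss

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Can many very low-dimensional embeddings, combined by a vote, compare distances with fewer coordinates than one random projection? We prove that they cannot, even when the embeddings are nonlinear, have unlimited precision, and are learned from the data together with the voting weights. For every fixed dimension, $\Theta(\varepsilon^{-2}\log n)$ voters are necessary and sufficient to decide all $(1+\varepsilon)$-separated comparisons among $n$ Euclidean points, for $n^{-0.499}\le\varepsilon\le1/12$. The lower bound extends to adaptive decoders, including medians and ReLU networks.

## 1 INTRODUCTION

The Johnson–Lindenstrauss (JL) lemma [19] preserves the distances among $n$ Euclidean points, up to a factor $1+\varepsilon$, with $O(\varepsilon^{-2}\log n)$ coordinates. This is optimal for a single embedding [22]. Zouzias and Vlachos [26] proposed to get around such lower bounds by using $l$ projections of very low dimension $t$ and letting them vote on which of two points is nearer to a query. They asked how many projections are required. They gave an upper bound, and reported experiments in which the vote often outperformed one projection of dimension $lt$.

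There is a real reason to expect a gain. A map to the line orders the data and so carries about $\log n$ bits per point, whereas a JL coordinate carries only $O(1)$ useful bits [1]. Majorities can use this capacity: every tournament on $n$ vertices is the majority of $O(n/\log n)$ linear orders [12]. We show that for Euclidean comparisons the gain does not occur, however the voters are chosen (Theorem 3.1). This follows from a lower bound on the number of sign tests made by a general decoder on real-valued labels (Theorem 3.2).

## 2 RELATED WORK

Kleinberg [20] used majorities of one-dimensional random projections as proximity tests. BoostMap [3] learns nonlinear one-dimensional embeddings, and weights for them, from triplets. Lower bounds of order $\varepsilon^{-2}\log(1/\delta)$ are known for sketches and protocols that are chosen independently of the data and have error probability $\delta$ [14, 18]. They do not cover learned embeddings.

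For data-dependent embeddings, Larsen and Nelson [22] and Alon and Klartag [1] proved the optimal dimension bound, and Jain [17] matched it in the whole parameter range. Chiclana and Iwen [10] treat other target norms, losing a factor $\log(1/\varepsilon)$. These lower bounds encode a low-distortion embedding with few bits. Voters need not approximate any distance, and for them counting gives only about $\varepsilon^{-2}$. The rectangle method for sign-rank [2, 5] gives bounds of order at most $\log n$. Topological bounds [13, 15] concern a single sign test, and combinations of tests can be much stronger than one test [7]. Ordinal embeddings without a gap are studied in [9]. To our knowledge, the product $\varepsilon^{-2}\log n$ was not known to be necessary for data-dependent voting, even when $t=1$.

Our proof borrows three ideas. The conditioning step in Section 4 is correlation rounding [25], used in the spirit of subsampling theorems for dense constraint problems [4]. Lemma 3.3 is a large-deviation form of the Gap-Hamming anti-concentration of Chakrabarti and Regev [8]; see also [14]. Lemmas 4.2 and A.1 adapt Clarkson's bottom-vertex triangulation [11] and the halfspace containers of Braverman, Kol, Moran and Saxena [6]. We prove the versions that we use.

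## 3 OUR APPROACH

Logarithms and entropies are natural. The letters $c,C$ denote positive absolute constants that may change between occurrences. Throughout, $n\ge3$ and $0<\varepsilon\le1/12$.

Let $\mathcal P$ be a finite Euclidean set. A triple $(q,p,p')$ of distinct points is *$\varepsilon$-separated* if one of $\|q-p\|_2$ and $\|q-p'\|_2$ is at least $1+\varepsilon$ times the other. Its correct answer is $+1$ if $p$ is nearer to $q$, and $-1$ otherwise. A procedure is *$\varepsilon$-correct* on $\mathcal P$ if it answers all such triples correctly.

A *$t$-dimensional voter* is an arbitrary map $\varphi:\mathcal P\to\mathbb R^t$. Its vote is
$$\operatorname{sign}\big(\|\varphi(q)-\varphi(p')\|-\|\varphi(q)-\varphi(p)\|\big)\in\{-1,0,1\}.$$
A *committee* consists of $l$ voters with real weights. It answers $+1$ if the weighted sum of the votes is nonnegative, and $-1$ otherwise.

Let $L_2(n,\varepsilon,t)$ be the least $l$ such that every $n$-point Euclidean set has an $\varepsilon$-correct committee of $l$ voters using the $\ell_2$ norm on $\mathbb R^t$. Define $L_1(n,\varepsilon,t)$ likewise, with the $\ell_1$ norm on $\mathbb R^t$.

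**Theorem 3.1.** *Both $L_1$ and $L_2$ are at most $C\big(1+\frac{\ln n}{\varepsilon^2t}\big)$, and Gaussian projections with equal weights achieve this. If $Q=\varepsilon^2n/(3t)^8$ is at least $(\ln n)^{10}$, then*
$$L_1(n,\varepsilon,t)\ge\frac{c\ln Q}{\varepsilon^2t},\qquad L_2(n,\varepsilon,t)\ge\frac{c\ln Q}{\varepsilon^2\,t\ln(2t)}.$$

For fixed $t$ and $\varepsilon\ge n^{-0.499}$, both quantities are therefore $\Theta(\varepsilon^{-2}\log n)$. For $\ell_1$ voters the dependence on $t$ is also optimal whenever $Q\ge n^{\Omega(1)}$.

The lower bound does not depend on the majority rule. Fix integers $l,h\ge1$ and $M\ge r\ge2$.

- A *test* is a function $(a,b)\mapsto\operatorname{sign}(a^\top Ab)$ on $\mathbb R^M\times\mathbb R^M$, where $\operatorname{rank}A\le r$.
- A *decoder of type $(l,h,r,M)$* consists of $l$ ternary decision trees of depth at most $h$, whose internal nodes are tests, and an arbitrary function from $l$-tuples of leaves to $\{\pm1\}$.
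- A *labeling* assigns vectors $a^1(q),\dots,a^l(q)\in\mathbb R^M$ to each point, and $b^1(p,p'),\dots,b^l(p,p')\in\mathbb R^M$ to each ordered pair. On a triple, tree $s$ is run on $(a^s(q),b^s(p,p'))$.

**Theorem 3.2.** *Let $(\ln n)^{10}\le Q\le\varepsilon^2n/M^8$, and let $\mathfrak F$ be a family of at most $e^{n/\varepsilon^2}$ decoders of type $(l,h,r,M)$. If*
$$l\,h\,r\ln r\le c\,\varepsilon^{-2}\ln Q,$$
*then there is an $n$-point Euclidean set on which no decoder in $\mathfrak F$ is $\varepsilon$-correct, whatever the labeling.*

**Remark 1.** *Some bound on $|\mathfrak F|$ is necessary. With $O(\log n)$ tests a decoder can read the names of the three points, and a table built for $\mathcal P$ then supplies the answer.*

The upper bound is proved in Section 5.1. The proofs of the lower bounds are completed in the appendix.

**Discussion:** The labels may be long enough to hold the points themselves, so we bound the information that the decoder extracts from them. When its two inputs are independent, a test can be resolved by revealing $O(r\log r)$ bits on average. Learned labels are not independent, since each may depend on the entire dataset. Section 4 makes them nearly independent while revealing little about a typical point. The following lemma then forces an error.

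**Lemma 3.3.** *Let $0<\gamma\le1/6$ and $\gamma^2D\ge2$. Let $u$ and $v$ each be uniform on $\{\pm1\}^D$, and conditionally independent given a finitely valued variable $T$. Suppose that*
$$I(u;T),\ I(v;T)\le2^{-11}D,\qquad \mathbb E\langle u,v\rangle^2\le2D.$$
*Then every $\sigma=\sigma(T)\in\{\pm1\}$ satisfies $\Pr(\sigma\langle u,v\rangle\le-\gamma D)\ge e^{-216\gamma^2D}$.*

*Proof.* Marton's inequality [23] says that a law on $\{\pm1\}^D$ with relative entropy $K$ from the uniform law can be coupled to it with expected Hamming distance at most $\sqrt{DK/2}$. Given $T$, couple $u$ to a uniform $x$ in this way, and independently couple $v$ to a uniform $y$. Then $x,y,T$ are independent, and Jensen's inequality gives
$$\mathbb E\|u-x\|_2^2\le D/16,\qquad \mathbb E\|v-y\|_2^2\le D/16.\tag{1}$$

Put $\rho=6\gamma$, $Z=-\sigma\langle u,v\rangle$ and $\Lambda=\prod_{k=1}^D(1-\rho\sigma x_ky_k)$. Then $\Lambda\ge0$, $\mathbb E\Lambda=1$, and
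$$\mathbb E\Lambda^4=(1+6\rho^2+\rho^4)^D\le e^{216\gamma^2D}.$$

Write $x_S=\prod_{k\in S}x_k$. For random vectors $F,G$, define
$$\mathsf B(F,G)=\mathbb E\sum_{S\ne\emptyset}(-\rho\sigma)^{|S|-1}\big\langle\mathbb E[x_SF\mid T],\ \mathbb E[y_SG\mid T]\big\rangle.$$
Expanding $\Lambda$ and using conditional independence gives $\mathbb E[(\Lambda-1)Z]=\rho\,\mathsf B(u,v)$. We have $\mathsf B(x,y)=D$. The inequalities of Bessel and Cauchy–Schwarz give $\mathsf B(F,G)^2\le\mathbb E\|F\|_2^2\,\mathbb E\|G\|_2^2$. Hence, by (1),
$$\mathsf B(u,v)=D+\mathsf B(u-x,v)+\mathsf B(x,v-y)\ge D/2.$$

Since $(\mathbb EZ^2)^{1/2}\le\sqrt{2D}\le\gamma D$, it follows that $\mathbb E[\Lambda Z]\ge2\gamma D$. On the other hand, Hölder's inequality with exponents $4,2,4$ gives
$$\mathbb E[\Lambda Z]\le\gamma D+e^{54\gamma^2D}\,\gamma D\,\Pr(Z\ge\gamma D)^{1/4}.$$
Comparing the two bounds proves the lemma. □

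## 4 REMOVING DATA DEPENDENCE

**The cost of a decoder:** Let $f$ be a function on a finite product $\mathcal A\times\mathcal B$. We say that $f$ has *cost at most $K$* if, for every product distribution, the domain has a partition into rectangles $\mathcal A'\times\mathcal B'$ such that $f$ is constant on each rectangle and the partition has entropy at most $K$.

Applying separate maps to the two arguments does not increase the cost. Costs add under adaptive composition, because a product distribution conditioned on a rectangle is again a product distribution.

**Finite labels:** In the next proposition, both the labels and the decoder may be chosen after seeing all the points.

**Proposition 4.1.** *Let $\beta=2^{-13}$, $0<\gamma\le1/6$, $2/\gamma^2\le D\le N$ and $B\ge D$. Let $|\mathcal A|,|\mathcal B|\le e^B$, and let $\{f_w\}$ be a family of at most $e^{\beta ND}$ functions $\mathcal A\times\mathcal B\to\{\pm1\}$, each of cost at most $\beta D$.*

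*There are $u_1,\dots,u_N,v_1,\dots,v_N\in\{\pm1\}^D$ such that, for every $w$ and all labels $a_i\in\mathcal A$, $b_j\in\mathcal B$, the fraction of pairs $(i,j)$ with*
$$f_w(a_i,b_j)\,\langle u_i,v_j\rangle\le-\gamma D\tag{2}$$
*is at least $e^{-216\gamma^2D}-128B/\sqrt{ND}$.*

*Proof.* Draw the $2N$ points independently and uniformly. Choose $W,(a_i),(b_j)$, as functions of the points, to minimize the fraction in question. It suffices to bound the expectation of this minimum from below.

*Step 1: conditioning.* Let $s=\lceil\beta ND/(2B)\rceil$. Draw indices $i_0,j_1,\dots,j_s$ uniformly from $[N]$, independently of each other and of the points. Put
$$X=(u_{i_0},a_{i_0}),\qquad Y_k=(v_{j_k},b_{j_k}),\qquad R_k=(W,Y_1,\dots,Y_{k-1}).$$
Each of $X,Y_1,\dots,Y_s$ has entropy at most $2B$. The chain rule gives $\sum_kI(X;Y_k\mid R_k)\le2B$. Thus for some $k$, writing $Y=Y_k$ and $R=R_k$,
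$$I(X;Y\mid R)\le\frac{4B^2}{\beta ND},\qquad H(R)\le\beta ND+2B(s-1)\le2\beta ND.\tag{3}$$
Write $X=(u,a)$ and $Y=(v,b)$. The expectation we seek equals the probability of the event
$$\mathcal E=\{f_W(a,b)\langle u,v\rangle\le-\gamma D\},$$
which is determined by $(R,X,Y)$.

*Step 2: what $R$ reveals.* The vector $u$ is uniform and independent of $i_0$. Also, $i_0$ is independent of the points and $R$ taken together. Since the $u_i$ are independent,
$$I(u;R)\le I(u;R\mid i_0)=\frac1N\sum_iI(u_i;R)\le\frac{H(R)}N\le2\beta D.\tag{4}$$
Let $\Sigma=\frac1N\sum_iu_iu_i^\top$. Then $\mathbb E[uu^\top\mid R]=\mathbb E[\Sigma\mid R]$, so
$$\mathbb E\big\|\mathbb E[uu^\top\mid R]\big\|_F^2\le\mathbb E\|\Sigma\|_F^2\le D+D^2/N\le2D.\tag{5}$$
Both bounds also hold for $v$, because $R$ does not involve $j_k$.

*Step 3: decoupling.* Change the joint law by making $X$ and $Y$ independent given $R$, keeping the laws of $(R,X)$ and $(R,Y)$. By (3) and Pinsker's inequality, $\Pr(\mathcal E)$ changes by at most $128B/\sqrt{ND}$. Bounds (4) and (5) are unaffected. Under the new law, (5) and Cauchy–Schwarz give
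$$\mathbb E\langle u,v\rangle^2=\mathbb E\big\langle\mathbb E[uu^\top\mid R],\,\mathbb E[vv^\top\mid R]\big\rangle_F\le2D.$$

*Step 4: running the decoder.* For each value of $R$, the pair $(a,b)$ now has a product distribution. Choose a rectangle partition for $f_W$ of entropy at most $\beta D$ under this distribution. Let $\Pi$ be the rectangle containing $(a,b)$, and put $T=(R,\Pi)$.

Given $T$, the vectors $u$ and $v$ are independent and $f_W(a,b)$ is constant. Moreover,
$$I(u;T)\le I(u;R)+H(\Pi\mid R)\le3\beta D\le2^{-11}D,$$
and likewise for $v$. Lemma 3.3 gives $\Pr(\mathcal E)\ge e^{-216\gamma^2D}$ under the new law. □

**Real labels:** Two geometric lemmas, proved in the appendix, bring real labels within the scope of Proposition 4.1.

**Lemma 4.2.** *A test of rank at most $r$, restricted to any finite product set, has cost $O(r\ln r)$.*

Ordinary rounding of coordinates can change every vote. We use *codebooks* instead, meaning pairs of maps $\mathcal A\to\mathbb R^M$ and $\mathcal B\to\mathbb R^M$.

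**Lemma 4.3.** *Let $N\ge2$, $0<\eta<1$ and $\lambda=h+\ln(MN/\eta)$. There are alphabets $\mathcal A,\mathcal B$ of size $e^{O(M^4\lambda)}$ such that every tree of tests of depth at most $h$ has a family of $e^{O(M^6\lambda^2/\eta)}$ codebooks with the following property. Any $a_1,\dots,a_N,b_1,\dots,b_N\in\mathbb R^M$ can be replaced by codewords from one codebook so that the leaf reached on $(a_i,b_j)$ changes for at most $\eta N^2$ pairs.*

Below we use two standard counts of sign vectors in $\{-1,0,1\}^m$. A list of $m$ linear forms in $k$ variables has at most $(2m+1)^k$ of them. A list of $m$ polynomials of degree at most $\Delta$ in $k$ variables has at most $(C\Delta m)^k$ [24].

## 5 CONSEQUENCES

### 5.1 Tightness of the Main Theorem

We prove the upper bound in Theorem 3.1. The case $t=1$ goes back to [20].

Let $G$ have $t$ rows and independent standard Gaussian entries, and let $\|\cdot\|$ be either norm. Suppose $\|y\|_2\ge(1+\varepsilon)\|x\|_2>0$. Put $\xi=\|Gx\|/\|x\|_2$ and $\xi'=\|Gy\|/\|y\|_2$. The vote fails with probability at most $\delta=\Pr(\xi\ge(1+\varepsilon)\xi')$.

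Gaussian concentration gives $\Pr(|\xi/\mathbb E\xi-1|\ge z)\le2e^{-cz^2t}$. Hence $\delta\le4e^{-c\varepsilon^2t}$. It also follows that $\ln\xi$ lies in some interval of length $C/\sqrt t$ with probability at least $1/2$ (for bounded $t$, enlarge $C$). Cover this interval by $m=O(1+1/(\varepsilon\sqrt t))$ disjoint half-open intervals $J$ of length $\ln(1+\varepsilon)$.

Replacing $y$ by $-y$ if needed, assume that the cosine $\theta$ between $x$ and $y$ is nonnegative. The two normalized images are then distributed as $\sqrt\theta\,g_0+\sqrt{1-\theta}\,g_i$ for $i=1,2$, where $g_0,g_1,g_2$ are independent standard Gaussian vectors. So $\xi$ and $\xi'$ are i.i.d. given $g_0$. By symmetry and Jensen's inequality,
$$1-2\delta=\Pr\big(|\ln\xi-\ln\xi'|<\ln(1+\varepsilon)\big)\ge\sum_J\Pr(\ln\xi\in J)^2\ge\frac1{4m}.$$

Using this estimate when $\varepsilon^2t\le C$, and the earlier one otherwise, we obtain $4\delta(1-\delta)\le e^{-c\varepsilon^2t}$. By the Chernoff bound, at least half of $l$ independent votes fail with probability at most $(4\delta(1-\delta))^{l/2}$. A union bound over $n^3$ triples finishes the proof. □

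### 5.2 Other Embedding Methodologies

In the next three statements $n$ is sufficiently large.

**Embeddings into $\ell_1$:** Let $\varepsilon\ge n^{-1/20}$. If $t\le\varepsilon^{-2}\ln n$, then $Q\ge n^{1/20}$ in Theorem 3.1. Taking $l=1$ shows that some $n$-point Euclidean sets need dimension $\Omega(\varepsilon^{-2}\log n)$ in $\ell_1$, even to preserve only the $\varepsilon$-separated comparisons. For this target norm and range, this removes the $\log(1/\varepsilon)$ loss in [10].

**Medians and networks:** Give each point an arbitrary label in $\mathbb R^m$, where $m^8/\varepsilon^2\le n^{0.99}$. After appending a constant coordinate, the sign of an affine function of three labels is a test of rank at most two, with $M=2m+1$. By Theorem 3.2, a linear decision tree on the labels needs depth $\Omega(\varepsilon^{-2}\log n)$ in the worst case. This covers medians and trimmed means of coordinate distances. It also shows that a ReLU network needs $\Omega(\varepsilon^{-2}\log n)$ units, since each unit makes one such test. The network may be trained on $\mathcal P$, provided that it is described by at most $n/\varepsilon^2$ bits.

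**Long binary labels:** Let $\varepsilon\ge n^{-0.48}$, and allow $n^{0.49}/\varepsilon$ bits per point. A fixed deterministic decoder must still read $\Omega(\varepsilon^{-2}\log n)$ of the bits in the worst case. Indeed, reading $K$ bits has cost at most $K\ln2$. Apply Proposition 4.1 with $\gamma=2\varepsilon$, $N=\lfloor n/3\rfloor$, $D=\lceil10^{-5}\gamma^{-2}\ln n\rceil$ and $B=2n^{0.49}/\varepsilon$, and use the triples (6) of the appendix.

**Learned linear projections:** For linear Euclidean voters, the model of [26], the factor $\ln(2t)$ can be removed. The argument is a direct one in the spirit of [21].

**Proposition 5.1.** *If $n\ge\varepsilon^{-5}$ and $lt\le c\varepsilon^{-2}\ln n$, then some $n$-point Euclidean set has no $\varepsilon$-correct committee of $l$ linear $t$-dimensional $\ell_2$ voters.*

*Proof.* For small $c$ we may assume that $n$ is large and that $lt\le k:=\lceil\ln n/(4000\varepsilon^2)\rceil$. Let $u,v$ be independent standard Gaussian vectors in $\mathbb R^{2k}$. Fix matrices $G_1,\dots,G_l$ and weights. On the triple $(u,v,-v)$, voter $s$ votes $\operatorname{sign}\langle G_su,G_sv\rangle$.

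Write $u=(u',u'')$ and $v=(v',v'')$, where the first components lie in a $k$-dimensional subspace containing all rows of the $G_s$. The answer $\sigma$ depends only on $u',v'$. Let $u^\perp$ be the part of $u''$ orthogonal to $v''$. With probability at least $1/2$,
$$\|u'\|_2^2,\ \|v'\|_2^2,\ \|u^\perp\|_2^2\le2k,\qquad k/2\le\|v''\|_2^2\le2k,\qquad|\langle u',v'\rangle|\le\varepsilon k.$$
Independently, the standard normal variable $-\sigma\langle u'',v''\rangle/\|v''\|_2$ lies in $[20\varepsilon\sqrt k,21\varepsilon\sqrt k]$ with probability at least $2n^{-1/10}$. On both events, $-\sigma\langle u,v\rangle\ge13\varepsilon k$ and $\|u\|_2^2+\|v\|_2^2\le12k$. The triple is then $\varepsilon$-separated and answered incorrectly. Thus every committee has an error set of measure at least $n^{-1/10}$.

On $m$ fixed pairs, the votes are signs of $ml$ quadratic polynomials in at most $2k^2$ matrix entries. Given the votes, the answers are determined by $m$ linear forms in the weights. So there are at most $(Cmk)^{2k^2}(2m+1)^k$ answer patterns, and the error sets have VC dimension $V=O(k^2\ln k)$.

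By the net theorem [16], a sample of $O(Vn^{1/10}\ln n)\le n/3$ independent pairs meets all these sets with positive probability. Take the points $u,v,-v$ from such a sample, and pad to size $n$. □

## 6 CONCLUSION

For voters of any fixed dimension, random projections with a plain majority are optimal up to a constant factor. Learning the maps or the weights does not improve the worst case, so any asymptotic saving must come from special structure in the data. One gap remains: for nonlinear $\ell_2$ voters of growing dimension $t$, our bounds differ by a factor $O(\log t)$, which enters through Lemma 4.2.

## APPENDIX

Let $r\ge2$, and let $g_1,\dots,g_m\in\mathbb R^r$ be a list containing the standard basis. A *ray* of the list is a signed generalized cross product $\pm g_{i_1}\times\dots\times g_{i_{r-1}}$. A set of at most $r$ rays is specified by signs and at most $r^2$ positions in the list. There are at most $(3m)^{r^2}$ such specifications. A vector $a$ *crosses* a set $Z$ if $\langle a,\cdot\rangle$ takes both a positive and a negative value on $Z$.

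**Lemma A.1.** *Each $b\in\mathbb R^r$ can be assigned a set $Z(b)$ of at most $r$ rays such that $b$ is a combination of $Z(b)$ with strictly positive coefficients, no $g_i$ crosses $Z(b)$, and at most $(3m)^{2r}$ different sets occur.*

In particular, if $a$ does not cross $Z(b)$, then $\operatorname{sign}\langle a,b\rangle=\operatorname{sign}\langle a,\sum_{z\in Z(b)}z\rangle$.

*Proof.* A *face* is a nonempty set of all points with a given sign vector against the $g_i$. The closure of a face $\Phi\ne\{0\}$ is a pointed polyhedral cone, since it lies in an orthant. An edge of this cone is orthogonal to $r-1$ linearly independent $g_i$, so it is generated by a ray. Fix one such ray $z_\Phi$.

Set $Z(0)=\emptyset$. For $b\in\Phi$, take the largest $\tau$ for which $b'=b-\tau z_\Phi$ lies in $\overline\Phi$. Then $0<\tau<\infty$, and $b'$ lies in a face $\Phi'\subset\overline\Phi$ of smaller dimension. Set $Z(b)=\{z_\Phi\}\cup Z(b')$. This writes $b$ as a positive combination of at most $r$ rays. All of them lie in $\overline\Phi$, so no $g_i$ crosses $Z(b)$.

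The set $Z(b)$ is determined by the chain $\Phi,\Phi',\dots,\{0\}$. We have $\overline{\Phi'}=\overline\Phi\cap\operatorname{span}\Phi'$. Thus $\Phi'$ is determined by $\Phi$ and by $\dim\Phi-\dim\Phi'$ indices whose hyperplanes cut $\operatorname{span}\Phi'$ out of $\operatorname{span}\Phi$. The whole chain is therefore encoded by $\Phi$ and $\dim\Phi\le r$ indices, each with a bit marking whether it ends a step. This gives at most $(2m+1)^r(2m)^r\le(3m)^{2r}$ possibilities. □

*Proof of Lemma 4.2.* After factoring the matrix, we may assume that the test is $\operatorname{sign}\langle a,b\rangle$ on $\mathbb R^r$. Let $K$ be the supremum, over product distributions, of the least entropy of an admissible partition. It is finite because the domain is finite.

Fix a product distribution $\mu\times\nu$. Form a list from the standard basis and $s=Cr^3$ independent samples from $\mu$. Fix a specification of a set $Z$ of rays, and condition on the samples that it uses. If the vectors crossing $Z$ have $\mu$-mass more than $1/2$, then the probability that no other sample crosses $Z$ is at most $2^{-(s-r^2)}$. For large $C$,
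$$(3(s+r))^{r^2}\,2^{-(s-r^2)}<1.$$
Hence, for some list, every set $Z(b)$ from Lemma A.1 is crossed with $\mu$-probability at most $1/2$.

Partition the pairs $(a,b)$ first by $Z(b)$. Then partition by whether $a$ crosses that set and, if it does not, by the sign of $a$ against the sum of the set. This produces $e^{O(r\ln r)}$ rectangles. The test is constant on the uncrossed ones, and the crossed ones have total mass at most $1/2$. Refining each crossed rectangle under its conditional distribution gives $K\le O(r\ln r)+K/2$. □

*Proof of Lemma 4.3.* Let $A_1,\dots,A_\kappa$ be the matrices of the tests, padded with zero matrices so that $\kappa=3^h$.

For a list $g$ of $m$ vectors in $\mathbb R^M$, append the standard basis and let $\Gamma(g)$ list all sums of at most $M$ rays, indexed by their specifications. This list has at most $(3(m+M))^{M^2}$ entries, whose coordinates are fixed polynomials in $g$ of degree less than $M$. By Lemma A.1, every sign vector attained against $g$ is attained by an entry of $\Gamma(g)$.

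*The codebooks.* Put $s=\lceil2M\ln(2\kappa N+1)/\eta\rceil$. For $x=(x_1,\dots,x_s)\in(\mathbb R^M)^s$, define
$$\mathbf b_x=\Gamma\big(A_k^\top x_i:\ k\le\kappa,\ i\le s\big),\qquad \mathbf a_x=\Gamma\big(A_ky:\ k\le\kappa,\ y\in\mathbf b_x\big).$$
Let $\mathcal B$ and $\mathcal A$ be the index sets of these two lists. Then $\ln|\mathcal B|=O(M^2\lambda)$ and $\ln|\mathcal A|=O(M^4\lambda)$.

Consider the table of all test outcomes on $\mathbf a_x\times\mathbf b_x$. It is a sign vector of $\kappa|\mathcal A||\mathcal B|$ polynomials of degree at most $M^2$ in $sM=O(M^2\lambda/\eta)$ variables. So there are $e^{O(M^6\lambda^2/\eta)}$ tables. Retain one codebook $(\mathbf a_x,\mathbf b_x)$ for each.

*The replacement.* For $b,b'\in\mathbb R^M$, let $S(b,b')$ be the set of $i\in[N]$ for which some test distinguishes $(a_i,b)$ from $(a_i,b')$. There are at most $(2\kappa N+1)^{2M}$ such sets. A set of size greater than $\eta N$ is missed by $s$ random indices with probability less than $e^{-\eta s}$. Hence some $s$ indices meet all these large sets. Let $x$ consist of the corresponding vectors $a_i$.

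Replace each $b_j$ by an entry $b_j'$ of $\mathbf b_x$ with the same test outcomes against $x$. Then $|S(b_j,b_j')|\le\eta N$. Next replace each $a_i$ by an entry of $\mathbf a_x$ with the same outcomes against all of $\mathbf b_x$. Finally, pass to the retained codebook with the same table. The last two steps change no outcome. □

*Proof of Theorem 3.2.* We may assume that $Q$ exceeds a large absolute constant. Otherwise $n\le\exp(Q^{1/10})$ and $\varepsilon^{-2}\le n$ are bounded, and the hypothesis cannot hold for small $c$. Set
$$\gamma=2\varepsilon,\qquad N=\lfloor n/3\rfloor,\qquad D=\Big\lceil\frac{\ln Q}{1000\gamma^2}\Big\rceil,\qquad \eta=\frac{Q^{-1/3}}l.$$
Then $M^8D/N=O(\ln Q/Q)$ and $2/\gamma^2\le D\le N$. For small $c$ we have $lh\le D$. Also, by Lemma 4.2, every decoder in $\mathfrak F$ has cost $O(lhr\ln r)\le\beta D$ on every finite product set.

Apply Lemma 4.3 to each tree of each decoder. Here $\lambda=O(h\ln n)$, because $M,N,l,Q\le n$. Let $w$ specify a decoder together with one codebook for each of its trees, and let $f_w$ be the resulting function on $\mathcal A^l\times\mathcal B^l$. These alphabets have size at most $e^B$, where $B=CM^4D\ln n$. Since $\ln n\le Q^{1/10}$, the logarithm of the number of choices of $w$ is at most
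$$\frac n{\varepsilon^2}+O\big(M^6D^2Q^{1/3}\ln^2n\big)=ND\cdot O\Big(\frac1{\ln Q}+Q^{-7/15}\ln Q\Big)\le\beta ND.$$

Thus Proposition 4.1 applies. It gives points $u_i,v_j$ for which every $f_w$, with any labels, satisfies (2) on a fraction of the pairs that is at least
$$e^{-216\gamma^2D}-\frac{128B}{\sqrt{ND}}\ \ge\ e^{-6}Q^{-0.216}-O\big(Q^{-0.4}\sqrt{\ln Q}\big)\ >\ Q^{-1/3}.$$

Let $\mathcal P$ consist of the points $2u_i$ and $\pm v_j$, padded arbitrarily to size $n$. Consider the triples
$$(2u_i,\ v_j,\ -v_j).\tag{6}$$
Each has three distinct points, and the two squared distances from the query are $5D\mp4\langle u_i,v_j\rangle$. If $|\langle u_i,v_j\rangle|\ge\gamma D$, the ratio of the larger to the smaller is at least
$$\frac{5+4\gamma}{5-4\gamma}\ge1+3.2\varepsilon\ge(1+\varepsilon)^2.$$
The triple is then $\varepsilon$-separated, with correct answer $\operatorname{sign}\langle u_i,v_j\rangle$.

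Suppose that a decoder in $\mathfrak F$ is $\varepsilon$-correct on $\mathcal P$ for some labeling. Round the labels of $2u_i$ and $(v_j,-v_j)$ by Lemma 4.3, separately for each tree. This changes at most a fraction $l\eta=Q^{-1/3}$ of the answers on (6). The resulting $f_w$ therefore satisfies (2) on at most that fraction of the pairs, a contradiction. □

*Proof of Theorem 3.1.* It remains to prove the lower bounds. An $\ell_2$ vote is the sign of
$$\Big\langle\big(\varphi(q),1\big),\ \big(2\varphi(p)-2\varphi(p'),\ \|\varphi(p')\|_2^2-\|\varphi(p)\|_2^2\big)\Big\rangle.$$
So an $\ell_2$ committee is a decoder of type $(l,1,t+1,t+1)$.

For an $\ell_1$ voter, take $M=2t+1$, $a=(\varphi(q),0,\dots,0,1)$ and $b=(\varphi(p),\varphi(p'),1)$. A sum $\alpha(a)+\alpha'(b)$ of linear forms equals $\alpha(a)b_M+a_M\alpha'(b)$, which is a bilinear form of rank at most two. With $2t$ such tests we learn the signs of all coordinates of $\varphi(q)-\varphi(p)$ and $\varphi(q)-\varphi(p')$. One more test gives the vote. So an $\ell_1$ committee has type $(l,2t+1,2,2t+1)$.

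In both cases $M\le3t$ and the trees are fixed. The weights matter only through the signs of $3^l$ linear forms on $\mathbb R^l$, so they produce at most $(2\cdot3^l+1)^l\le e^{2l^2}$ decoders. If $l\le c\varepsilon^{-2}\ln Q$ with $c\le1/2$, then $\varepsilon^{-2}\le n/Q$ gives
$$2l^2\le\frac n{\varepsilon^2}\cdot\frac{\ln^2Q}Q\le\frac n{\varepsilon^2}.$$
Theorem 3.2 now yields both lower bounds. □
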